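# Reed–Muller Coded Computing: Fast and Stable Erasure Decoding up to Capacity over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded distributed computing on real-valued data with random stragglers. Polar codes approach the average execution time of MDS codes at quasi-linear cost, at a speed that Fathollahi and Mondelli bounded via the scaling exponent. Here we also ask for numerical stability. We prove that Reed–Muller (RM) codes over the reals, of rate $R$ bounded away from $0$ and $1$, are stable up to capacity. If each of the $n$ workers responds independently with probability $R+\Delta$, for any fixed $\Delta>0$, then with high probability the decoding problem has condition number $O(\Delta^{-4})$, independently of $n$. These codes can therefore be decoded to relative accuracy $\zeta$ with $O(\Delta^{-8}n\log n\log(1/\zeta))$ operations, and their normalized average execution time is then within $O(\Delta)$ of that of MDS codes. We also show that *(i)* at every fixed gap to capacity, their mean-square noise amplification is asymptotically the smallest among all real linear codes, and *(ii)* Arıkan's polar codes, designed at a polynomially small gap to capacity, have condition number $n^{\Omega(1)}$ at every fixed erasure probability. All results concern the real field, and they do not give a decoder over $\mathbb F_2$.

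## I. Introduction

When a large linear computation is split among many workers, the slowest ones dictate its running time. Coded computing removes this bottleneck: $k$ tasks are encoded into $n$ tasks, and the master stops once the finished tasks determine the result [1]. For real-valued data, the code has to meet three requirements. The master should wait for barely more than $k$ workers, decoding should be fast, and small errors in the workers' outputs should remain small after decoding.

Maximum distance separable (MDS) codes meet the first requirement exactly. However, the usual polynomial constructions are ill conditioned over the reals, and the guarantees for their stabilized variants deteriorate quickly with the number of stragglers [2], [3]. Soleymani, Jamali and Mahdavifar [4] show that random $\pm1$ codes have nearly optimal delay and polynomial condition number, but decoding them means solving a dense system. They also propose RM codes, with a low-complexity decoder whose performance they assess numerically. Polar codes [5] were brought to coded computing in [6], [7], partly with round-off errors in mind. Fathollahi and Mondelli [8] proved that their normalized average execution time exceeds that of MDS codes by $O(n^{-1/\mu})$, where $\mu\approx3.63$ is the scaling exponent. That analysis assumes exact arithmetic.

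RM codes use the same butterfly encoder as polar codes, with a different information set. They achieve the capacity of the erasure channel [9], and their gap to capacity was recently shown to be $n^{-1/2+o(1)}$ [10]. An erasure pattern that is correctable over $\mathbb F_2$ is also correctable over $\mathbb R$, so these guarantees carry over. They concern the rank of a matrix, however, and give neither stability nor a quasi-linear decoder. Decoding binary RM codes from erasures in time $O(n\log n)$ is raised as an open direction in [10]. Quasi-linear decoding up to capacity is known after replacing the RM code with a tensor product of RM codes [11].

Over the reals, stability is a question about sampling: do slightly more than $k$ random points of the hypercube control the norm of every polynomial in a $k$-dimensional space? General bounds need order $k\log k$ points [12], which at constant rate is more than the whole cube. Haikin, Zamir and Gavish [13] observed that random subsets of many structured frames follow Wachter's spectral law, and this motivated frame codes for coded computing [14]. The limiting law has been proved in several settings [15]–[17]. A limiting law still allows $o(n)$ arbitrarily small singular values, and a single one is enough to destroy stability.

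We rule out such singular values for RM codes. Our results are as follows.

- In Section III, we prove that real RM codes of rate bounded away from $0$ and $1$ have bounded condition number, with high probability, at every fixed gap $\Delta$ to capacity (Theorem 1). The bound remains polynomial in $1/\Delta$ down to $\Delta=(\ln\ln n)^{-1/3}$. Hence, iterating the fast Hadamard transform decodes them stably, with a normalized execution time within $O(\Delta)$ of the optimum (Corollary 1).
- In Section IV, we show that, at a fixed gap, their mean-square noise amplification converges to the least value possible for a real linear code (Theorem 2).
- In Section V, we show that the polar codes with Arıkan's kernel analyzed in [8] have condition number $n^{\Omega(1)}$, even far from capacity (Theorem 3). This limitation applies to every decoder.

To our knowledge, no quasi-linear erasure decoder for constant-rate RM codes was previously known to achieve capacity, even over the reals.

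The proof first shows that few singular values are small, and then eliminates them using a few extra workers. This plan is in the spirit of the passage from bit to block error probability in [18], and the use of independent batches of samples recalls the golfing scheme [19]. The ingredient specific to RM codes is a system of parity checks with bounded norm and very small coefficients (Lemma 3).

## II. Preliminaries

### A. Distributed Computing System Model

We use the model of [4], [8]. The workers are independent, and each is still running at time $t\ge1/k$ with probability $\epsilon(t)=\exp(-\mu_{\rm s}(kt-1))$, where $\mu_{\rm s}$ is the straggling parameter. Thus, the set $S$ of finished workers contains each worker independently with probability $p=1-\epsilon(t)$. We write $S\sim\mathrm{Ber}(p)$.

Fix a family of *decodable* sets that is closed under adding workers. Let $P_e(\epsilon)$ be the probability that $S\sim\mathrm{Ber}(1-\epsilon)$ is not decodable. By [4, Lemma 1 and Corollary 6], the average time needed to reach a decodable set, and its optimal value, are

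$$T_{\rm avg}=\frac1k+\frac1{\mu_{\rm s}k}\int_0^1\frac{P_e(\epsilon)}{\epsilon}\,d\epsilon,\qquad T^{\rm MDS}_{\rm avg}=\frac1k+\frac1{\mu_{\rm s}k}\sum_{i=n-k+1}^n\frac1i.\tag{1}$$

### B. Polar and Reed–Muller Codes over the Reals

Let $n=2^m$ and index the workers by $x\in\mathbb F_2^m$. Put $\chi_\xi(x)=(-1)^{\langle\xi,x\rangle}$. An information set $\mathcal I\subseteq\mathbb F_2^m$ of size $k$ defines the code $\mathcal C=\mathrm{span}_{\mathbb R}\{\chi_\xi:\xi\in\mathcal I\}$ of rate $R=k/n$. Encoding is one fast Hadamard transform, which takes $n\log_2n$ additions and subtractions. Tasks with vector outputs are treated entry by entry.

The *real RM code* of order $r$ has $\mathcal I=\{\xi:|\xi|\le r\}$, where $|\xi|$ is the Hamming weight. It consists of the real polynomials of degree at most $r$ on $\{0,1\}^m$. Equivalently, it is the real span of the usual binary generator matrix.

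For polar codes, define $Z_\xi(\epsilon)$ as follows. Start from $z=\epsilon$ and, for $i=1,\dots,m$, apply $z\mapsto z^2$ if $\xi_i=0$ and $z\mapsto2z-z^2$ if $\xi_i=1$. The *real polar code* designed for $\epsilon^*$ takes the $k$ indices with the smallest $Z_\xi(\epsilon^*)$.

### C. Numerical Stability

Let $\mathcal C\subseteq\mathbb R^n$ be any $k$-dimensional code. Let the columns of $V\in\mathbb R^{n\times k}$ be an orthonormal basis of $\mathcal C$, and denote the rows of $V$ by $v_x^{\mathsf T}$. Then $P=VV^{\mathsf T}$ is the projection onto $\mathcal C$. Let $I_S$ be the projection onto the coordinates in $S$, and set

$$A_S=V^{\mathsf T}I_SV=\sum_{x\in S}v_xv_x^{\mathsf T},\qquad 0\preceq A_S\preceq I.$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1 (Stability margin and noise amplification).** We define

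$$\lambda(S)=\lambda_{\min}(A_S)=\min_{f\in\mathcal C\setminus\{0\}}\frac{\|I_Sf\|^2}{\|f\|^2},\qquad \alpha(S)=\frac1k\operatorname{tr}A_S^{-1},$$

with $\alpha(S)=\infty$ if $A_S$ is singular.

The condition number of the decoding problem is that of $I_SV$, and it is at most $\lambda(S)^{-1/2}$. If the outputs carry independent zero-mean errors of equal variance, then $\alpha(S)$ is the factor by which the stragglers increase the mean-square error of the least-squares codeword.

A good margin also gives a fast decoder, namely the classical iteration of Gerchberg and Papoulis (see [20]).

**Lemma 1 (Iterative decoding).** Suppose that $f\in\mathcal C$, that $y=f+z$ is observed on $S$, and that $\lambda(S)\ge\lambda_0>0$. Set $f_0=0$ and

$$f_{t+1}=P\big(I_Sy+(I-I_S)f_t\big).\tag{2}$$

Then, $\|f_t-f\|\le e^{-\lambda_0t}\|f\|+\lambda_0^{-1/2}\|I_Sz\|$.

*Proof.* Let $f=Vu$, $f_t=Vu_t$ and $Q=I-A_S$. Then $u_{t+1}-u=Q(u_t-u)+V^{\mathsf T}I_Sz$, so

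$$u_t-u=-Q^tu+(I-Q^t)A_S^{-1}V^{\mathsf T}I_Sz.$$

The claim follows from $0\preceq Q\preceq(1-\lambda_0)I$ and $\|A_S^{-1}V^{\mathsf T}I_S\|=\lambda(S)^{-1/2}$. ∎

For the codes of Section II-B, one step of (2) consists of two fast Hadamard transforms and a division by $n$.

### D. Probabilistic Tools

We use three standard facts.

**(F1) Wachter's law** [21], [22]. Let $a,b$ be free projections with normalized traces $\tau(a)=R$ and $\tau(b)=p$, where $0<R<p<1$. Freeness means that every alternating product of $a-R$ and $b-p$ has trace zero. Then, for $L\ge1$,

$$\tau\big((a(1-b))^L\big)=R\int(1-t)^L\,d\omega_{R,p}(t).$$

The probability measure $\omega_{R,p}$ has an atom of mass $\max\{0,R+p-1\}/R$ at $1$. On $[\lambda_-,\lambda_+]$ it has density

$$\frac{\sqrt{(\lambda_+-t)(t-\lambda_-)}}{2\pi R\,t(1-t)},\qquad\lambda_\pm=\big(\sqrt{p(1-R)}\pm\sqrt{R(1-p)}\big)^2.$$

Note that $\lambda_-\lambda_+=(p-R)^2$ and $\lambda_+\le1$. This and a direct integration give

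$$\lambda_-\ge(p-R)^2,\qquad\int\frac{d\omega_{R,p}(t)}t=1+\frac{(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2}{4R\sqrt{\lambda_+\lambda_-}}=\frac{1-R}{p-R}.\tag{3}$$

**(F2) Concentration** [23, Theorem 6.7]. Let $F$ be a function of independent random variables, and let $F_i$ be its infimum over the $i$-th variable. If $\sum_i(F-F_i)^2\le v$ always holds, then $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2v)}$ for $t>0$.

**(F3) Matrix Khintchine inequality** (see [24]). For symmetric matrices $M_i$, independent uniform signs $\sigma_i$ and an integer $q\ge1$,

$$\mathbb E\operatorname{tr}\Big(\sum_i\sigma_iM_i\Big)^{2q}\le(2q)^q\operatorname{tr}\Big(\sum_iM_i^2\Big)^q.$$

## III. Stability and Average Execution Time for RM Codes

Throughout this section, $R_0\in(0,1/2)$ is fixed and $\mathcal C$ is a real RM code of rate $R\in[R_0,1-R_0]$. The meaning of "sufficiently large $n$" depends only on $R_0$. We track the expected fraction of small eigenvalues,

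$$\nu(p,\eta)=\frac1n\,\mathbb E\,\#\{\text{eigenvalues of }A_S\text{ that are at most }\eta\},\qquad S\sim\mathrm{Ber}(p).$$

This quantity is non-increasing in $p$, and $\mathbb P(\lambda(S)\le\eta)\le n\,\nu(p,\eta)$.

The starting point is a quantitative version, for RM codes, of the limit theorems in [15]–[17]. It is proved in the appendix.

**Lemma 2 (Moments).** Let $R<p<1$ and $S\sim\mathrm{Ber}(p)$. For every integer $L\ge1$,

$$\Big|\frac1n\,\mathbb E\operatorname{tr}(I-A_S)^L-R\int(1-t)^L\,d\omega_{R,p}(t)\Big|\le8^Lm^{-1/4}.$$

The error here is only an inverse power of $\log n$, whereas we need $\nu\ll1/n$. One obstacle is that $P$ has entries of order $m^{-1/2}$ between neighbors in the cube, and some vertices have very atypical sets of erased neighbors. We therefore construct a matrix that acts like $P$ on the code and has much smaller entries.

**Lemma 3 (Flat parity checks).** There is $K=K(R_0)\ge1$ such that, for sufficiently large $n$, some matrix $H\in\mathbb R^{n\times n}$ satisfies

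$$Hf=f\ \text{ for all }f\in\mathcal C,\qquad\|H\|\le K,\qquad\max_{x,y}|H_{xy}|\le\beta:=(\ln n)^{-6}.$$

*Proof.* Let $b_i=2^{-m}\binom mi$ and $s_i=(i-m/2)/\sqrt m$. Chebyshev's inequality gives $|s_r|\le1/(2\sqrt{R_0})$. For $a\in\{0,1\}$, let $J_a$ be the set of integers $i\equiv a\pmod2$ with $r<i\le r+\sqrt m$. We seek a polynomial $g_a$ of degree at most $12$ such that

$$\sum_{i\in J_a}b_i\,g_a(s_i)\,s_i^j=-\sum_{i\le r,\ i\equiv a}b_i\,s_i^j,\qquad0\le j\le12.\tag{4}$$

The right-hand sides are bounded by absolute moments of the standardized binomial law, so they are $O(1)$. The matrix of this linear system is the Gram matrix of $1,s,\dots,s^{12}$ for the weights $b_i$, $i\in J_a$. By Stirling's formula, these weights are $\Omega(m^{-1/2})$. The corresponding points $s_i$ form a grid of mesh $2/\sqrt m$ in a unit interval at bounded distance from the origin. By comparison with the Gram matrix for Lebesgue measure on that interval, the smallest eigenvalue is at least a positive constant depending only on $R_0$. Hence, (4) has a solution with $|g_a(s_i)|\le K$ on $J_a$, for some $K=K(R_0)\ge1$.

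Set $g(i)=1$ for $i\le r$, $g(i)=g_a(s_i)$ for $i\in J_a$, and $g(i)=0$ otherwise. Define $H$ by $H\chi_\xi=g(|\xi|)\chi_\xi$. The first two properties are immediate. Moreover, $H_{xy}=\hat g(x+y)$, where

$$\hat g(z)=2^{-m}\sum_\xi g(|\xi|)\chi_\xi(z)$$

depends only on $|z|$.

The average of $\chi_\xi(z)$ over all $z$ of weight $j$ is a polynomial of degree $j$ in $|\xi|$, namely a normalized Krawtchouk polynomial. For weight $m-j$, it is the same polynomial multiplied by $(-1)^{|\xi|}$. Thus, (4) gives $\hat g(z)=0$ whenever $|z|\le12$ or $|z|\ge m-12$. For all other $z$, Parseval's identity gives $|\hat g(z)|\le K\binom m{13}^{-1/2}$, which is at most $(\ln n)^{-6}$ for large $n$. ∎

The next lemma is the main step. It shows that a small number of additional workers removes almost all of the remaining small eigenvalues.

**Lemma 4 (Boosting).** Let $n$ be sufficiently large, $\eta,\delta\in[1/\ln n,1]$, $p+2\delta\le1$ and $w\in[(\ln n)^{-3},1/2]$. If $\nu(p,\eta)\le w$, then, for every integer $q\ge1$,

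$$\nu\Big(p+2\delta,\ \frac{\eta\,\delta^3}{144K^2}\Big)\le\Big(\frac{288\,K^4\,q\,w^{2/3}}{\delta^5}\Big)^q+n^{-15}.\tag{5}$$

*Proof.* Put $\eta'=\eta\delta^3/(144K^2)$. Let $S_1\sim\mathrm{Ber}(p)$ and $S_2,S_3\sim\mathrm{Ber}(\delta)$ be independent. Their union $S$ is $\mathrm{Ber}(p')$ with $p'\le p+2\delta$. It therefore suffices to count the eigenvalues of $A_S$ that are at most $\eta'$. Let $Q=I-A_{S_1}$, and let $\Pi$ be the spectral projection of $A_{S_1}$ for the interval $[0,\eta/4]$.

*Step 1: the range of $\Pi$ is small on average around every worker.* Let $L=\lceil\eta^{-1}\ln(1/w)\rceil$, so that $L\le(\ln n)^2$ and

$$\frac1n\,\mathbb E\operatorname{tr}Q^L\le\nu(p,\eta)+(1-\eta)^L\le2w.$$

Fix $x$, and define

$$B=\sum_yH_{xy}^2\,v_yv_y^{\mathsf T},\qquad F=\operatorname{tr}(BQ^L)=\sum_yH_{xy}^2\,v_y^{\mathsf T}Q^Lv_y.$$

The code is invariant under translations of $\mathbb F_2^m$. Hence, $\mathbb E\,v_y^{\mathsf T}Q^Lv_y$ does not depend on $y$, and it equals $n^{-1}\mathbb E\operatorname{tr}Q^L$. Since $\sum_yH_{xy}^2\le K^2$, we obtain $\mathbb EF\le2K^2w$.

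Changing the status of worker $z$ replaces $Q$ with $Q_z=Q\pm v_zv_z^{\mathsf T}$, where $\|Q_z\|\le1$. We have

$$Q_z^L-Q^L=\pm\sum_{i=0}^{L-1}Q_z^{L-1-i}v_zv_z^{\mathsf T}Q^i,$$

so $F$ changes by at most $\sum_{i<L}\|BQ^iv_z\|$. As $\sum_zv_zv_z^{\mathsf T}=I$, the sum over $z$ of the squared changes is at most

$$L\sum_{i<L}\|BQ^i\|_F^2\le L^2\|B\|_F^2\le L^2\sum_yH_{xy}^4\le L^2\beta^2K^2.$$

By (F2),

$$\mathbb P(F>3K^2w)\le\exp\Big(-\frac{w^2}{2L^2\beta^2}\Big)\le e^{-(\ln n)^2/2}.$$

Furthermore, $\Pi\preceq(1-\eta/4)^{-L}Q^L$ and $(1-\eta/4)^{-L}\le e^{\eta L/3}\le e^{1/3}w^{-1/3}$. Therefore, except with probability $ne^{-(\ln n)^2/2}$,

$$\sum_yH_{xy}^2\,\|\Pi v_y\|^2\le5K^2w^{2/3}\qquad\text{for all }x.\tag{6}$$

*Step 2: the second batch turns averages into a uniform bound.* Fix $S_1$ satisfying (6). Let $D=I-\delta^{-1}I_{S_2}$. Its diagonal entries $d_y$ are independent, with mean zero and variance at most $1/\delta$. Define

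$$X=HDV\Pi,\qquad\text{so that}\quad\|X\|\le K/\delta.$$

Row $x$ of $X$ is the transpose of $X_x=\sum_yH_{xy}d_y\Pi v_y$. By (6), $\mathbb E\|X_x\|^2\le5K^2w^{2/3}/\delta$.

The function $d\mapsto\|X_x\|$ is convex and $\beta$-Lipschitz, so at each $d$ it has a subgradient $h$ with $\|h\|\le\beta$. Changing $d_y$ to its other value decreases the function by at most $|h_y|/\delta$. Thus, (F2) applies with $v=\beta^2/\delta^2$, and it gives

$$\mathbb P\big(\|X_x\|>3Kw^{1/3}\delta^{-1/2}\big)\le\exp\Big(-\frac{w^{2/3}\delta}{4\beta^2}\Big)\le e^{-(\ln n)^2/2}.$$

Hence, except with probability $n^{-15}$ over $(S_1,S_2)$,

$$\|X_x\|^2\le9K^2w^{2/3}/\delta\qquad\text{for all }x.\tag{7}$$

*Step 3: the third batch samples $X$ faithfully.* Fix $(S_1,S_2)$ satisfying (7). Let $M_x=X_xX_x^{\mathsf T}$ and $d'_x=1-\delta^{-1}\mathbf 1\{x\in S_3\}$, and define

$$Y=\sum_xd'_xM_x=X^{\mathsf T}X-\delta^{-1}X^{\mathsf T}I_{S_3}X.$$

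By (7),

$$\sum_xM_x^2\preceq\frac{9K^2w^{2/3}}\delta X^{\mathsf T}X\preceq\frac{9K^4w^{2/3}}{\delta^3}I.$$

By Jensen's inequality, $\mathbb E\operatorname{tr}Y^{2q}$ can only increase when each $d'_x$ is replaced by its difference with an independent copy. These differences are symmetric and at most $1/\delta$ in absolute value. Conditioning on their absolute values and applying (F3), we obtain

$$\mathbb E\operatorname{tr}Y^{2q}\le n\big(18K^4q\,w^{2/3}\delta^{-5}\big)^q.\tag{8}$$

*Step 4: small eigenvalues of $A_S$ force large eigenvalues of $Y$.* Suppose that $A_S$ has $j$ eigenvalues at most $\eta'$. Let $u$ be a unit vector in the span of the corresponding eigenvectors, and let $f=Vu$. Then $\|I_Sf\|^2\le\eta'$, and

$$\|(I-\Pi)u\|^2\le\frac4\eta\,u^{\mathsf T}A_{S_1}u\le\frac{4\eta'}\eta.$$

Since $Hf=f$, we have $Xu=f-\delta^{-1}HI_{S_2}f-HDV(I-\Pi)u$. Consequently,

$$\|Xu-f\|\le\frac K\delta\Big(\sqrt{\eta'}+2\sqrt{\eta'/\eta}\Big)\le\frac{3K}\delta\sqrt{\eta'/\eta}=\frac{\sqrt\delta}4.$$

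It follows that $\|Xu\|\ge3/4$ and $\|I_{S_3}Xu\|\le\sqrt{\eta'}+\sqrt\delta/4\le\sqrt\delta/2$. Therefore,

$$u^{\mathsf T}Yu\ge\frac9{16}-\frac14>\frac14.$$

This holds on a subspace of dimension $j$, so $Y$ has at least $j$ eigenvalues larger than $1/4$. Hence, $j\le16^q\operatorname{tr}Y^{2q}$. We now take expectations, using (8) when (7) holds and $j\le n$ otherwise. This gives (5). ∎

Two applications of Lemma 4 yield the main result.

**Theorem 1 (RM codes are stable up to capacity).** Fix $R_0\in(0,1/2)$. There is $c=c(R_0)>0$ such that the following holds for sufficiently large $n$. Let $\mathcal C$ be a real RM code of length $n$ and rate $R\in[R_0,1-R_0]$, and let

$$(\ln\ln n)^{-1/3}\le\Delta\le1-R.$$

If $S\sim\mathrm{Ber}(R+\Delta)$, then, with probability at least $1-n^{-10}$,

$$\sum_{x\in S}f(x)^2\ \ge\ c\,\Delta^8\sum_{x\in\mathbb F_2^m}f(x)^2\qquad\text{for all }f\in\mathcal C.\tag{9}$$

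*Proof.* Let $\ell=\ln\ln n$, $\delta=\Delta/8$, $p_0=R+\Delta/2$, and

$$\eta_i=\frac{\Delta^2}8\Big(\frac{\delta^3}{144K^2}\Big)^i,\qquad i=0,1,2.$$

For large $n$, each of $\delta,\eta_0,\eta_1$ is at least $1/\ln n$.

By (3), $\omega_{R,p_0}$ is supported in $[2\eta_0,1]$. Each eigenvalue at most $\eta_0$ contributes at least $(1-\eta_0)^L$ to the trace in Lemma 2. Hence,

$$\nu(p_0,\eta_0)\le\frac{(1-2\eta_0)^L+8^Lm^{-1/4}}{(1-\eta_0)^L}\le e^{-\eta_0L}+16^Lm^{-1/4}.$$

Take $L=\lfloor(\log_2m)/32\rfloor$. The second term is at most $m^{-1/8}$. The first is $\exp(-\Omega(\ell^{1/3}))$, because $L=\Theta(\ell)$ and $\eta_0\ge\ell^{-2/3}/8$. Thus, $\nu(p_0,\eta_0)\le\ell^{-6}$ for large $n$.

First, apply Lemma 4 with $w=\ell^{-6}$ and $q=\lceil4\ell\rceil$. The base of the power in (5) is $O(\ell\cdot\ell^{-4}\cdot\ell^{5/3})$, which is at most $1/e$ for large $n$. Therefore,

$$\nu(p_0+2\delta,\eta_1)\le(\ln n)^{-4}+n^{-15}\le(\ln n)^{-3}.$$

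Next, apply Lemma 4 with $w=(\ln n)^{-3}$ and $q=\lceil15\ln n\rceil$. The base is now $O(\ell^{5/3}/\ln n)$, again at most $1/e$. Therefore,

$$\nu(p_0+4\delta,\eta_2)\le2n^{-15}.$$

Finally, $p_0+4\delta=R+\Delta$ and $\eta_2=c\Delta^8$, with $c$ depending only on $K$. We conclude that $\mathbb P(\lambda(S)\le c\Delta^8)\le2n^{-14}\le n^{-10}$. ∎

We now compare the resulting scheme with MDS codes.

**Corollary 1 (Gap to optimum with fast and stable decoding).** In the setting of Theorem 1, assume also that $\Delta\le(1-R)/2$. Call $S$ decodable if (9) holds, and let $T^{\rm RM}_{\rm avg}$ be the corresponding average execution time. Then,

$$nT^{\rm RM}_{\rm avg}-nT^{\rm MDS}_{\rm avg}\le\frac{3\Delta}{\mu_{\rm s}R(1-R)}.$$

Furthermore, let $\zeta\in(0,1/2)$, and suppose that $f+z$ is observed on a decodable set $S$, with $f\in\mathcal C$. Then, in $O(\Delta^{-8}n\log n\log(1/\zeta))$ operations, the iteration (2) returns $\hat f$ such that

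$$\|\hat f-f\|\le\zeta\|f\|+c^{-1/2}\Delta^{-4}\|I_Sz\|.$$

*Proof.* The second claim is Lemma 1. For the first, we split the integral in (1) as in [8]. On $[0,n^{-3}]$ we use $P_e(\epsilon)\le n\epsilon$, since the set of all workers is decodable. On $[n^{-3},1-R-\Delta]$ we use $P_e(\epsilon)\le n^{-10}$, which follows from Theorem 1 and monotonicity. On the remaining interval we use $P_e(\epsilon)\le1$. Thus,

$$\int_0^1\frac{P_e(\epsilon)}\epsilon\,d\epsilon\le2n^{-2}-\ln(1-R-\Delta)\le2n^{-2}-\ln(1-R)+\frac{2\Delta}{1-R}.$$

The harmonic sum in (1) is at least $-\ln(1-R)-1/(n(1-R))$. Subtracting the two expressions in (1) gives the claim for large $n$. ∎

The master does not need to compute $\lambda(S)$. It can decode at the deterministic time at which $\epsilon(t)=1-R-\Delta$, when the finished set is decodable with probability at least $1-n^{-10}$. If the results of the $k$ tasks are $b$-bit integers and the outputs are error-free, then rounding after $O(\Delta^{-8}(b+\log n))$ iterations recovers them exactly.

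## IV. Optimality of the Noise Amplification

Theorem 1 controls the worst direction of the error. For independent errors, we can identify the exact limit and show that no linear code improves on it. The limit is the value predicted by Wachter's law, which serves as the benchmark in [13], [14]. The lower bound is an elementary use of Jensen's inequality, close to known identities for volume sampling [25].

**Theorem 2 (Optimal noise amplification).** Fix $0<R<p<1$, let $S\sim\mathrm{Ber}(p)$, and set

$$\alpha^*=\frac{1-R}{p-R}.$$

*(i)* For every sequence of real linear codes with $n\to\infty$ and $k/n\to R$, and every $t>0$, we have $\mathbb P(\alpha(S)\ge\alpha^*-t)\to1$.

*(ii)* For every sequence of real RM codes with $n\to\infty$ and $k/n\to R$, we have $\alpha(S)\to\alpha^*$ in probability.

*Proof.* *(i)* Fix a small $\eta>0$. Let $G=(A_S+\eta I)^{-1}$ and $\bar g=n^{-1}\mathbb E\operatorname{tr}G$. Define

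$$\theta_x=v_x^{\mathsf T}(A_{S\setminus\{x\}}+\eta I)^{-1}v_x,\qquad h=\frac1n\sum_x\mathbb E\frac{\theta_x}{1+\theta_x}.$$

The variable $\theta_x$ is independent of the event $\{x\in S\}$. By the Sherman–Morrison formula, $v_x^{\mathsf T}Gv_x$ equals $\theta_x/(1+\theta_x)$ if $x\in S$, and $\theta_x$ otherwise. Summing over $x\in S$ gives $ph=k/n-\eta\bar g$. Summing over all $x$ and using Jensen's inequality gives

$$\bar g=ph+\frac{1-p}n\sum_x\mathbb E\theta_x\ \ge\ \psi(h):=ph+\frac{(1-p)h}{1-h}.$$

The function $\psi$ is increasing, and $\psi(R/p)=R\alpha^*$. If $\bar g\le R\alpha^*$, then $h\ge(k/n-\eta R\alpha^*)/p$. Hence, in all cases, $\bar g\ge R\alpha^*-O(\eta)-o(1)$.

By interlacing, changing the status of one worker changes $\operatorname{tr}G$ by at most $1/\eta$. Thus, (F2) applied to $\pm\operatorname{tr}G$ shows that $n^{-1}\operatorname{tr}G-\bar g\to0$ in probability. Since $\alpha(S)\ge k^{-1}\operatorname{tr}G$ and $\eta$ is arbitrary, the claim follows.

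*(ii)* By Theorem 1, there is a constant $\lambda_0>0$ such that $\lambda(S)\ge\lambda_0$ with probability tending to $1$. Let $\tilde\alpha=\alpha(S)$ on this event and $\tilde\alpha=0$ otherwise. The function $\phi(t)=1/\max\{t,\lambda_0\}$ is continuous on $[0,1]$. By Lemma 2, polynomial approximation and (3),

$$\mathbb E\tilde\alpha\le\frac1k\,\mathbb E\operatorname{tr}\phi(A_S)\ \longrightarrow\ \int\phi\,d\omega_{R,p}\le\alpha^*.$$

Part *(i)* and bounded convergence give $\mathbb E(\alpha^*-\tilde\alpha)_+\to0$. Hence, $\mathbb E|\tilde\alpha-\alpha^*|\to0$, which proves the claim. ∎

Since $\lambda(S)\le1/\alpha(S)$, at a fixed gap $\Delta$ every code has $\lambda(S)\le\Delta/(1-R)+o(1)$ with high probability. Some polynomial dependence on $\Delta$ in Theorem 1 is therefore unavoidable.

## V. Comparison with Polar Codes

Theorem 1 fails for polar codes. The failure follows from the two properties that give them a small execution time in exact arithmetic: reliable synthetic channels and a polynomially small gap to capacity.

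**Theorem 3 (Polar codes are ill conditioned).** Fix $R_0\in(0,1/2)$ and $a,\epsilon\in(0,1)$. There is $c'>0$ with the following property. Let $\mathcal I$ be an information set of rate $R\in[R_0,1-R_0]$ such that

$$\sum_{\xi\in\mathcal I}Z_\xi(\epsilon^*)\le1\qquad\text{for some }\epsilon^*\ge1-R-n^{-a}.\tag{10}$$

If $S\sim\mathrm{Ber}(1-\epsilon)$, then $\lambda(S)\le n^{-c'}$ with probability tending to $1$ as $n\to\infty$.

The codes of [8, Theorem 1] satisfy (10) for every $a<1/\mu$ and large $n$, as the proof of that theorem shows.

*Proof.* Write $Z_\xi=Z_\xi(\epsilon^*)$. A polarization step preserves the average erasure probability, so $\sum_\xi Z_\xi=n\epsilon^*$. Hence,

$$0\le\sum_{\xi\notin\mathcal I}(1-Z_\xi)=n(1-\epsilon^*)-k+\sum_{\xi\in\mathcal I}Z_\xi\le2n^{1-a}.\tag{11}$$

The first inequality implies that $\epsilon^*\le1-R+1/n\le1-R_0/2$ for large $n$.

Let $j$ be the largest integer such that $\epsilon^{2^j}\ge n^{-1/2}$, so that $2^j=\Theta(\log n)$. Let $\mathcal J$ be the set of the $n2^{-j}$ indices with $\xi_1=\dots=\xi_j=0$. The average of $Z_\xi$ over $\mathcal J$ is $(\epsilon^*)^{2^j}$. Writing $1=Z_\xi+(1-Z_\xi)$ and using (11), we find that

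$$\varphi:=\frac{|\mathcal J\setminus\mathcal I|}{|\mathcal J|}\le(\epsilon^*)^{2^j}+2^{j+1}n^{-a}=n^{-\Omega(1)}.$$

Partition the workers into $n2^{-j}$ blocks of size $2^j$ according to $(x_{j+1},\dots,x_m)$. Each block is disjoint from $S$ with probability at least $n^{-1/2}$, independently of the others. Hence, with probability tending to $1$, some block is disjoint from $S$.

Let $g$ be the indicator of such a block, scaled to unit norm. Its expansion in the $\chi_\xi$ is supported on $\mathcal J$, with coefficients of equal magnitude. Thus, the codeword $f=Pg$ satisfies $\|f\|^2=1-\varphi$ and

$$\|I_Sf\|^2=\|I_S(f-g)\|^2\le\varphi.$$

It follows that $\lambda(S)\le\varphi/(1-\varphi)=n^{-\Omega(1)}$. ∎

The largest eigenvalue of $A_S$ is at least $k^{-1}\operatorname{tr}A_S=|S|/n$, so the condition number is $n^{\Omega(1)}$. No decoder can avoid this loss. A decoder that is exact on error-free outputs must map the all-zero observation to the zero codeword. The same observation also arises from the codeword $f$ above, through errors of norm at most $n^{-\Omega(1)}\|f\|$.

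## VI. Conclusion

Under random stragglers, real RM codes of rate bounded away from $0$ and $1$ have bounded condition number at every fixed gap to capacity. They are then decoded to any fixed accuracy by a bounded number of fast Hadamard transforms, and their mean-square noise amplification is asymptotically optimal. Polar codes designed at a polynomially small gap use the same encoder, but their condition number grows polynomially in $n$.

Two quantitative questions remain. First, we do not expect the exponent $8$ in (9) to be optimal, as Wachter's law suggests the value $2$. Second, our proof requires $\Delta\ge(\ln\ln n)^{-1/3}$. This is much larger than the gaps $n^{-1/\mu}$ and $n^{-1/2+o(1)}$ that polar and RM codes attain in exact arithmetic. We do not know whether the condition number of RM codes stays polynomial in $1/\Delta$ when $\Delta$ is polynomially small.

## Appendix

*Proof of Lemma 2.* Let $U=P-RI$ and $D=I_S-pI$, and denote the diagonal entries of $D$ by $d_z$. Both matrices have norm at most $1$.

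We have $P_{xy}=2^{-m}\sum_{|\xi|\le r}\chi_\xi(x+y)$, so $U$ has zero diagonal. If $x\ne y$, choose $i$ with $x_i\ne y_i$, and pair each $\xi$ with the index obtained by flipping $\xi_i$. The two terms cancel whenever both indices have weight at most $r$. Hence,

$$|U_{xy}|\le2^{-m}\binom{m-1}r\le\gamma:=m^{-1/2}.$$

*Step 1: alternating products have small diagonal entries.* Let $W_j=U(DU)^j$. For a random variable $F$, write $\|F\|_2=(\mathbb EF^2)^{1/2}$, and set $a_j=\max_x\|(W_j)_{xx}\|_2$. We claim that

$$a_j\le2^j\sqrt\gamma.\tag{12}$$

For a given worker $z$, a superscript $1$ or $0$ means that $z$ is forced to be in $S$ or outside $S$, respectively. For any functions $F,G$ of $S$,

$$\mathbb E[d_zF]=p(1-p)\,\mathbb E[F^1-F^0],\qquad p(1-p)\,\mathbb E|F^1G^0|\le\|F\|_2\|G\|_2.\tag{13}$$

The inequality follows from Cauchy–Schwarz, since $p\,\mathbb E(F^1)^2\le\mathbb EF^2$ and $(1-p)\,\mathbb E(G^0)^2\le\mathbb EG^2$. Moreover, if $e_z$ denotes the $z$-th coordinate vector, telescoping gives

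$$W_j^1-W_j^0=\sum_{i=0}^{j-1}W_i^1\,e_ze_z^{\mathsf T}\,W_{j-1-i}^0.\tag{14}$$

Let $j\ge1$. Choose $x$ attaining the maximum in $a_j$, and set $G=(W_j)_{xx}$ and $F_z=(W_{j-1})_{zx}$. Since $G=\sum_zU_{xz}d_zF_z$, the identity in (13) yields

$$a_j^2=p(1-p)\sum_zU_{xz}\,\mathbb E\big[(F_z^1-F_z^0)G^0+F_z^1(G^1-G^0)\big].$$

We expand both differences with (14) and apply the inequality in (13). All rows and columns of $U$ and of the $W_i$ have norm at most $1$. Thus, by Cauchy–Schwarz over $z$, the first term contributes at most

$$\sum_{i=0}^{j-2}\sum_z|U_{xz}|\;a_i\,\big\|(W_{j-2-i})_{zx}\,G\big\|_2\le a_j\sum_{i=0}^{j-2}a_i.$$

Since $|F_z|\le1$ and $|U_{xz}|\le\gamma$, the second term contributes at most

$$\gamma\sum_{i=0}^{j-1}\sum_z\|(W_i)_{xz}\|_2\,\|(W_{j-1-i})_{zx}\|_2\le j\gamma.$$

Therefore, $a_j\le\sum_{i\le j-2}a_i+\sqrt{j\gamma}$. As $a_0=0$ and $\sqrt j\le2^{j-1}$, the bound (12) follows by induction. In particular, for $j\ge1$,

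$$\frac1n\big|\mathbb E\operatorname{tr}(DU)^j\big|=\frac1n\big|\mathbb E\operatorname{tr}(DW_{j-1})\big|\le2^j\sqrt\gamma.\tag{15}$$

*Step 2: comparison with free projections.* We have

$$\operatorname{tr}(I-A_S)^L=\operatorname{tr}\big(P(I-I_S)\big)^L=\operatorname{tr}\big((U+RI)((1-p)I-D)\big)^L.$$

Expand the last expression into words in $U$ and $D$. The absolute values of the coefficients sum to at most $4^L$. Now reduce each word by using the cyclicity of the trace and the relations

$$U^2=(1-2R)U+R(1-R)I,\qquad D^2=(1-2p)D+p(1-p)I.$$

Since $|1-2t|+t(1-t)\le1$ for $t\in[0,1]$, these reductions do not increase the sum of the absolute values of the coefficients. They end with a linear combination of the traces of $I$, $U$, $D$ and $(DU)^j$, for $1\le j\le L$.

The same reductions are valid for the free projections in (F1), for which every final word other than $I$ has trace zero. Hence, the coefficient of $I$ equals $R\int(1-t)^L\,d\omega_{R,p}(t)$. For our matrices, $\operatorname{tr}U=\mathbb E\operatorname{tr}D=0$, and the remaining words are bounded by (15). The total error is therefore at most $4^L2^L\sqrt\gamma=8^Lm^{-1/4}$. ∎
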